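# Strong consistency of an Archimedean copula estimator via a single point of the empirical distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Archimedean copula; Cramér–von Mises distance; $l_1$-norm symmetric distribution; strong consistency

**Abstract.** Qu, Zhou and Shen (2010) estimated the parameter of a bivariate Archimedean copula by minimizing a Cramér–von Mises distance. Their main theorem states that the estimator is strongly consistent for compositionally monotonic generators. We give a short, self-contained proof, for a real parameter ranging over an interval from which finitely many points may be omitted. The distance controls the empirical distribution function at one fixed point, and the value there is monotone in the parameter. No density and no law of large numbers uniform in the parameter are needed, and compositional monotonicity is used for only one value of its constant. Under the same assumptions, the proof covers the multivariate and rank-based versions of the estimator.

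## 1. Introduction

By the theorem of Sklar (1959), the dependence in a random vector with continuous margins is described by a unique copula. An Archimedean copula is determined by a function of one variable, its generator. In a parametric model the task is therefore to recover the parameter of that function from data.

Several methods are available. Genest and Rivest (1993) inverted Kendall's $\tau$, and Genest et al. (1995) maximized a pseudo-likelihood. McNeil and Nešlehová (2009) related Archimedean copulas to $l_1$-norm symmetric distributions. Building on this relation, Qu et al. (2010) transformed each observation into a variable that is uniform at the true parameter, and chose the parameter for which the transformed sample is closest to uniform. Hofert et al. (2013) compared related minimum distance estimators numerically.

The main result of Qu et al. (2010), their Theorem 2, is the strong consistency of this estimator. Their proof, the only one we know, combines an identification argument based on a continuous copula density, a convexity lemma, the uniform law of large numbers of Rao (1962), and a lemma interchanging a limit with an infimum over the parameter.

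In this paper we replace that chain by one observation. A distribution function that misses the uniform one by $\delta$ at a single point has integrated squared error at least $\delta^3/3$. At a suitable point, the empirical distribution function is the relative frequency of a set that is monotone in the parameter. For a compositionally monotonic family indexed by an interval, the ordinary strong law then traps the estimator between any two parameters on opposite sides of the true one. The only limit theorems needed are the strong law and the classical Glivenko–Cantelli theorem.

The tools are not new. Comparing the minimized distance with its value at the true parameter belongs to the method of Wolfowitz (1957). The cubic inequality is known, and we believe it goes back to Choi and Bulgren (1968). The trapping step is the usual one for monotone estimating equations (van der Vaart, 1998, Lemma 5.10). Our contribution is the reduction of the theorem to such an equation, with an identification argument that needs no density.

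Section 2 recalls the definitions and proves the representation we need. Section 3 proves the theorem and extends it. Section 4 gives two examples, and Section 5 concludes. The complete proof of the main theorem consists of Lemma 1 and Section 3.1.

## 2. Archimedean copulas and their representation

### 2.1. Archimedean generators

**Definition 1.** A *generator* is a continuous, convex, non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(x)\to0$ as $x\to\infty$. Put $\varphi^{-1}(u)=\inf\{x:\varphi(x)=u\}$. The associated bivariate Archimedean copula is
$$C(u_1,u_2)=\varphi\big(\varphi^{-1}(u_1)+\varphi^{-1}(u_2)\big).$$

Convexity is no restriction, since it is necessary for $C$ to be a copula (McNeil and Nešlehová, 2009, Proposition 2.1). A generator is strictly decreasing where it is positive. It is called *strict* if $\varphi^{-1}(0)=\infty$, which we do not assume.

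### 2.2. The radial and uniform parts

The next lemma is the bivariate case of Theorem 3.1 of McNeil and Nešlehová (2009), which rests on Williamson (1956). We include its short proof.

**Lemma 1.** *For every generator $\varphi$ there are independent real random variables $R$ and $W$, with $0<R\le\varphi^{-1}(0)$ and $W$ uniform on $(0,1)$, such that $\big(\varphi(RW),\varphi(R(1-W))\big)$ has distribution function $C$.*

**Proof.** On $(0,\infty)$ the function $-\varphi'_+$ is non-increasing and right-continuous, and it tends to $0$. Hence $-\varphi'_+(x)=\mu((x,\infty))$ for a measure $\mu$ on $(0,\infty)$ with no mass beyond $\varphi^{-1}(0)$. Integration gives
$$\varphi(x)=\int (r-x)_+\,\mu(\mathrm dr),\qquad x\ge0 .$$
Taking $x=0$ shows that $r\,\mu(\mathrm dr)$ is a probability measure. Let $R$ have this law, and let $W$ be uniform and independent of $R$. For $x,y\ge0$,
$$P\{RW\ge x,\ R(1-W)\ge y\}=E\Big(1-\frac{x+y}{R}\Big)_+=\varphi(x+y).$$
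Since $\varphi(z)\le u$ is equivalent to $z\ge\varphi^{-1}(u)$, it remains to put $x=\varphi^{-1}(u_1)$ and $y=\varphi^{-1}(u_2)$. □

## 3. Archimedean copula estimation and strong consistency

Let $\{\varphi_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R$, be a family of generators, and let $\theta_0\in\Theta$ be the true parameter. Throughout we assume:

**(A)** On each side of $\theta_0$, the set $\Theta$ either is empty or has points arbitrarily close to $\theta_0$.

This holds for any interval, bounded or not, with or without finitely many points removed. Qu et al. (2010) leave $\Theta$ unspecified, but use (A) tacitly when they evaluate their criterion at $\theta_0\pm\epsilon$.

**Definition 2.** The family is *compositionally monotonic* if, for some constant $k>0$, the functions
$$T_\theta(y)=\varphi_\theta\big(k\,\varphi_\theta^{-1}(y)\big),\qquad 0<y<1,$$
have the following properties:

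(a) $\theta\mapsto T_\theta(y)$ is non-decreasing for all $y$, or non-increasing for all $y$;

(b) $T_\theta(y)\ne T_\eta(y)$ whenever $\theta\ne\eta$ and $T_\theta(y)>0$.

**Remark 1.** This is Definition 4 of Qu et al. (2010). Its wording can be read as referring to one $k$ or to every $k\neq1$, and we adopt the weaker hypothesis. For strict generators, (b) is their strict monotonicity for $y\in(0,1)$. In their non-strict example, the printed range of $y$ is the one on which $T_\theta$ vanishes, evidently a slip. The proof of their Theorem 1 uses strictness where $T_\theta>0$, as in (b).

The following proposition shows that the hypothesis holds for the five families they consider. It is not used in the consistency proof. Our verification adapts the derivative-ratio criterion for concordance ordering of Genest and MacKay (1986).

**Proposition 1.** *The five families in the table below satisfy Definition 2 with every $k>1$.*

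**Proof.** Put $a_\theta=-(\varphi_\theta^{-1})'>0$ and $b_\theta=-a_\theta'/a_\theta$ on $(0,1)$. Differentiation gives:

| Family | $\Theta$ | $\varphi_\theta^{-1}(u)$ | $b_\theta(u)$ |
|---|---|---|---|
| Clayton | $[-1,\infty)\setminus\{0\}$ | $(u^{-\theta}-1)/\theta$ | $\frac{1+\theta}{u}$ |
| Gumbel | $[1,\infty)$ | $(-\ln u)^\theta$ | $\frac1u+\frac{\theta-1}{-u\ln u}$ |
| Frank | $\mathbb R\setminus\{0\}$ | $-\ln\frac{e^{-\theta u}-1}{e^{-\theta}-1}$ | $\frac{\theta}{1-e^{-\theta u}}$ |
| Ali–Mikhail–Haq | $[-1,1)$ | $\ln\frac{1-\theta+\theta u}{u}$ | $\frac1u+\frac{\theta}{1-\theta+\theta u}$ |
| Joe | $[1,\infty)$ | $-\ln(1-(1-u)^\theta)$ | $\frac1{1-u}\big(\frac{\theta}{1-(1-u)^\theta}-1\big)$ |

In each row $b_\theta(u)$ is strictly increasing in $\theta$. For Frank and Joe, this follows from $\theta/(1-e^{-\theta c})=\big(\int_0^c e^{-\theta v}\mathrm dv\big)^{-1}$ for $c>0$. Hence $a_\eta/a_\theta$ is strictly decreasing when $\theta<\eta$.

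Fix $\theta<\eta$ and $y\in(0,1)$, and put $z=T_\theta(y)<y$. If $z=0$, then $T_\eta(y)\ge z$ trivially. If $z>0$, then with $\rho=a_\eta(y)/a_\theta(y)$,
$$\int_z^y a_\eta>\rho\int_z^y a_\theta=(k-1)\rho\int_y^1a_\theta>(k-1)\int_y^1a_\eta .$$
Thus $\varphi_\eta^{-1}(z)>k\varphi_\eta^{-1}(y)$, that is, $T_\eta(y)>z$. This proves (a) and (b). □

### 3.1. Bivariate Archimedean copula estimation

Let $U=(U_1,U_2)$ follow the copula generated by $\varphi_{\theta_0}$, and let $(U_{1i},U_{2i})$, $i\ge1$, be independent copies of $U$. Define
$$V_\theta(u_1,u_2)=\frac{\varphi_\theta^{-1}(u_1)}{\varphi_\theta^{-1}(u_1)+\varphi_\theta^{-1}(u_2)},\qquad (u_1,u_2)\in(0,1)^2 .$$
Write $G_\theta$ for the distribution function of $V_\theta(U)$, and $G_\theta^n$ for the empirical distribution function of $V_\theta(U_{1i},U_{2i})$, $i\le n$. The estimator of Qu et al. (2010) minimizes $n\Delta_n(\theta)$ over $\Theta$, where
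$$\Delta_n(\theta)=\int_0^1\big(G_\theta^n(t)-t\big)^2\,\mathrm dt .$$

Suppose that the family is compositionally monotonic with constant $k$. Replacing $\theta$ by $-\theta$ if necessary, we take $T_\theta$ to be non-decreasing in $\theta$. The single point we shall use is
$$s=\frac1{1+k}.$$

**Theorem 1.** *In this setting:*

(i) *$G_{\theta_0}(t)=t$ for $0\le t\le1$;*

(ii) *$G_\theta^n(s)$ is non-decreasing in $\theta$;*

(iii) *$G_\theta(s)>s$ for $\theta>\theta_0$, and $G_\theta(s)<s$ for $\theta<\theta_0$.*

**Proof.** By Lemma 1 we may take $U=u(R,W)$, where
$$u(r,w)=\big(\varphi_{\theta_0}(rw),\ \varphi_{\theta_0}(r(1-w))\big).$$
For finite $r\in(0,\varphi_{\theta_0}^{-1}(0)]$ and $0<w<1$, this point lies in $(0,1)^2$ and $V_{\theta_0}(u(r,w))=w$. This proves (i).

The inequality $V_\theta\le s$ says that $\varphi_\theta^{-1}(u_2)\ge k\varphi_\theta^{-1}(u_1)$. Therefore
$$D_\theta:=\{V_\theta\le s\}=\{(u_1,u_2)\in(0,1)^2:\ u_2\le T_\theta(u_1)\}.$$
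These sets increase with $\theta$, which proves (ii).

For (iii), fix $\theta\ne\theta_0$ and $r$ as above. Since $ks=1-s$, the point $u(r,s)$ lies on the graph of $T_{\theta_0}$, at positive height. By (b), it does not lie on the graph of $T_\theta$. So, by continuity, for $w$ near $s$ the points $u(r,w)$ are either all inside $D_\theta$ or all outside it. On the other hand, $u(r,w)\in D_{\theta_0}$ exactly when $w\le s$.

Hence, for every $r$, the point $u(r,w)$ belongs to the symmetric difference $D_\theta\,\triangle\,D_{\theta_0}$ for all $w$ in an interval of positive length. By Fubini's theorem, $P\{U\in D_\theta\,\triangle\,D_{\theta_0}\}>0$. The two sets are nested and $P\{U\in D_{\theta_0}\}=s$, so (iii) follows. □

**Lemma 2.** *If $F:[0,1]\to[0,1]$ is non-decreasing and $s\in[0,1]$, then*
$$|F(s)-s|^3\le3\int_0^1\big(F(t)-t\big)^2\,\mathrm dt .$$

**Proof.** For $t$ between $s$ and $F(s)$, monotonicity gives $|F(t)-t|\ge|F(s)-t|$. Square and integrate over these $t$. □

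We can now prove the main theorem of Qu et al. (2010).

**Theorem 2.** *Let the family be compositionally monotonic, and let (A) hold. If $\hat\theta_n\in\Theta$ minimizes $\Delta_n$, then $\hat\theta_n\to\theta_0$ almost surely. The same is true of any sequence $\hat\theta_n\in\Theta$ with $\Delta_n(\hat\theta_n)\le\Delta_n(\theta_0)+o(1)$ almost surely.*

**Proof.** By Theorem 1(i) and the Glivenko–Cantelli theorem, $\Delta_n(\theta_0)\to0$ almost surely. Hence $\Delta_n(\hat\theta_n)\to0$, and Lemma 2 gives
$$G^n_{\hat\theta_n}(s)\to s\qquad\text{almost surely.}$$
Fix $\theta>\theta_0$ in $\Theta$. By the strong law and Theorem 1(iii),
$$G_\theta^n(s)\to G_\theta(s)>s\qquad\text{almost surely.}$$
Thus, almost surely, $G^n_{\hat\theta_n}(s)<G^n_\theta(s)$ for all large $n$. By Theorem 1(ii), this forces $\hat\theta_n<\theta$.

Letting $\theta$ decrease to $\theta_0$ along a sequence, as (A) permits, we obtain $\limsup\hat\theta_n\le\theta_0$ almost surely. If $\Theta$ has no point above $\theta_0$, this bound is trivial. The symmetric argument gives $\liminf\hat\theta_n\ge\theta_0$. □

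### 3.2. Multivariate and rank-based estimation

Qu et al. (2010) also propose a $d$-dimensional estimator, and they use empirical margins in their simulations. Their consistency theorem covers neither case, but the argument above covers both.

Let $(U_{1i},\dots,U_{di})$, $i\ge1$, be i.i.d. from a $d$-dimensional Archimedean copula $\varphi_{\theta_0}\big(\sum_j\varphi_{\theta_0}^{-1}(u_j)\big)$, with $d\ge2$. Let $\Delta_n^{jl}$ be the distance $\Delta_n$ computed from coordinates $j$ and $l$.

**Corollary 1.** *Let the family be compositionally monotonic, and let (A) hold. If $\hat\theta_n$ minimizes $\sum_{j<l}\Delta_n^{jl}$, then $\hat\theta_n\to\theta_0$ almost surely. This remains true if each $U_{ji}$ is replaced by $\hat U_{ji}$, its rank among $U_{j1},\dots,U_{jn}$ divided by $n+1$.*

**Proof.** Setting the other arguments of the copula equal to $1$ shows that each pair of coordinates follows the bivariate copula generated by $\varphi_{\theta_0}$. Hence, almost surely,
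$$\Delta_n^{12}(\hat\theta_n)\le\sum_{j<l}\Delta_n^{jl}(\theta_0)\to0, \tag{1}$$
and Theorem 2 applies.

For ranks, the Glivenko–Cantelli theorem gives $\max_{i\le n}|\hat U_{ji}-U_{ji}|\to0$ almost surely. So, almost surely, the empirical law of each pair of normalized ranks converges weakly to the law of $U$. The function $V_\theta$ is continuous on $(0,1)^2$. Also $G_\theta$ is continuous, because $V_\theta(u(r,w))$ is strictly increasing in $w$. The continuous mapping theorem therefore gives $G_\theta^n(t)\to G_\theta(t)$ for all $\theta$ and $t$, where $G_\theta^n$ is now computed from the ranks. Dominated convergence then gives (1). Finally, Theorem 1(ii) holds for arbitrary data in $(0,1)^2$. These are all the facts about the sample that the proof of Theorem 2 uses. □

## 4. Examples

### 4.1. The Gumbel family

Take $k=2$, so that $s=1/3$ and $T_\theta(y)=y^{2^{1/\theta}}$. The proof of Theorem 2 follows a single statistic, the proportion of observations below this power curve.

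For $\theta=1$ we have $D_1=\{u_2\le u_1^2\}$. This set contains $(0.1,0.01)$ and $(0.9,0.81)$, but not their midpoint $(0.5,0.41)$. Lemma 5 of Qu et al. (2010), which asserts that all sets $\{V_\theta\le t\}$ are convex, is therefore incorrect as stated. Theorem 2 shows that their conclusion holds nonetheless.

### 4.2. A singular copula

In the Clayton family with $\theta_0=-1$, we have $U_2=1-U_1$ almost surely. The copula has no density, its generator is not strict, and $\theta_0$ is an endpoint of $\Theta$. Proposition 1 and Theorem 2 still give $\hat\theta_n\to-1$ almost surely.

## 5. Conclusion

For a compositionally monotonic family whose parameter set satisfies (A), the estimator of Qu et al. (2010) asymptotically solves the monotone equation $G_\theta^n(s)=s$. The population version of this equation has $\theta_0$ as its only root. Strong consistency follows from these two facts, for bivariate, multivariate and rank-based data alike. The argument uses the order of the real line, so it does not address vector parameters.
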